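# Optimization Landscape of Discrete-time Static Output Feedback: A Sharp Threshold for Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Small-step policy gradient methods for static output feedback (SOF) stay in the component of the stabilizing set in which they start. This paper determines the dimensions for which there is never more than one component. For every stabilizable and detectable discrete-time plant with $n$ states, $m$ independent inputs, $d$ independent outputs and $m+d>n$, we prove that the stabilizing set is $(m+d-n-2)$-connected. In particular, it is path-connected whenever $m+d\ge n+2$. The threshold is exact: apart from the cases $n\le2$, $m=n$ and $d=n$, every triple below it admits a disconnected example. At $m+d=n+1$, where Kimura's theorem already guarantees a stabilizing gain, a minimal plant can have at least $n/2$ components. The theorem extends to strict sublevel sets of the linear quadratic and $H_\infty$ costs after subtracting the normal ranks of the disturbance and performance channels from $m+d-n$. When the resulting number is positive, which requires a singular problem, static gains have the same infimal cost as linear controllers of arbitrary order. For positive definite weights and $m+d\ge n+2$, Langevin versions of three policy gradient flows concentrate on the global optimum from every stabilizing gain, in the limit of long time followed by small noise.

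**Index Terms**—static output feedback, policy gradient, connectivity, Kimura's condition

## I. Introduction

Linear quadratic (LQ) control is the standard test case for the theory of policy gradient methods. With state feedback, the stabilizing gains form a contractible set [3] and the cost is gradient dominated, so local search finds the optimum [2].

With static output feedback (SOF), both properties can fail. Duan *et al.* [1] proved that the vanilla, natural and Gauss–Newton policy gradient methods still reach stationary points. They identified the disconnected feasible set as a basic obstacle to global results, and showed that stationary points depend on the initial distribution. This obstacle is more severe than a spurious local minimum: no continuous adjustment of the gain can overcome it without destabilizing the plant.

Most existing results on connectivity under static feedback are negative. Output and decentralized feedback can produce many components [3], [4], and disconnection first appears at $n=3$ [5]. Deciding whether the SOF feasible set is nonempty is NP-hard [6]. The positive results concern dynamic controllers of full order. Their feasible and sublevel sets have at most two components [7], [8], and the full-order LQG cost has no spurious local minimum [9]. For static gains, Kimura [10] and Davison and Wang [11] showed that $m+d>n$ guarantees stabilizability of every minimal plant. To our knowledge, no corresponding criterion for connectivity was known.

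This paper provides that criterion and makes the following contributions.

1. For every stabilizable and detectable plant with $B,C$ of full rank and $m+d>n$, the feasible set is $(m+d-n-2)$-connected. The lowest case is the stabilization theorem of [10], [11]. We classify all triples $(n,m,d)$ for which the feasible set is never disconnected.
2. The same statement holds for the strict sublevel sets of the LQ and $H_\infty$ costs at every level attainable by a dynamic controller, with $m+d-n$ reduced by two normal ranks. In the LQ case this is informative only for singular weights and a low-rank initial distribution. Earlier reductions of controller order for singular $H_\infty$ problems, such as [12], use surplus sensors or surplus actuators. Here the two surpluses add.
3. For positive definite weights, the same classification decides whether noise makes the three gradient flows of [1] globally convergent for every plant of the given size.

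The convergence statement is asymptotic and carries no rate. We do not claim that local minima are absent.

**Notation.** We write $|x|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. A matrix is Schur if its spectral radius is less than one. The normal rank of a transfer matrix is its rank over the rational functions. The unit sphere and closed unit ball of $\mathbb R^{i+1}$ are $\mathbb S^i$ and $\mathbb D^{i+1}$.

## II. Problem Statement

Consider the plant $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Under $u_t=-Ky_t$, the feasible set and the LQ cost are

$$\mathbb K=\{K: A-BKC\text{ is Schur}\},\qquad J(K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

Here $Q$, $R$ and $X_0=\mathbb E[x_0x_0^\top]$ are positive semidefinite.

To treat $\mathbb K$ and the sublevel sets together, we add a disturbance $w$ and a performance output $z$:

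$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Hw_t,\qquad z_t=Fx_t+Du_t+Gw_t. \tag{1}$$

Let $T_K$ be the closed-loop transfer matrix from $w$ to $z$. Fix either the $H_2$ norm or the $H_\infty$ norm, and put

$$\mathbb K_\gamma=\{K\in\mathbb K:\|T_K\|<\gamma\}.$$

A level $\gamma>0$ is *attainable* if some proper linear time-invariant controller of finite order internally stabilizes (1) with closed-loop norm below $\gamma$. Two special cases are of main interest.

- If $w$ and $z$ are absent, then $\mathbb K_\gamma=\mathbb K$. Attainability means that $(A,B)$ is stabilizable and $(C,A)$ is detectable.
- If $EE^\top=X_0$, $H=0$ and $z=(Q^{1/2}x,R^{1/2}u)$, then $\|T_K\|_2^2=J(K)$.

**Assumption 1.** The matrix $\begin{bmatrix}B\\ D\end{bmatrix}$ has independent columns, and $[C\ \ H]$ has independent rows.

This only removes redundant inputs and outputs. Let $r_z$ be the normal rank of the transfer matrix from $u$ to $z$, and $r_w$ that of the transfer matrix from $w$ to $y$. Define

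$$p=m-r_z,\qquad k=n+r_w-d,\qquad \kappa=p-k=m+d-n-r_z-r_w. \tag{2}$$

We call $\kappa$ the *surplus* of the plant.

**Definition 1.** For an integer $c\ge-1$, a space is *$c$-connected* if it is nonempty and every continuous map into it from $\mathbb S^i$, $0\le i\le c$, extends to $\mathbb D^{i+1}$. The cases $c=-1,0,1$ mean nonempty, path-connected and simply connected.

**Problem 1.** Determine how connected $\mathbb K_\gamma$ must be, given only the surplus.

The *transposed plant* is obtained by transposing the system matrix of (1). It exchanges $m$ with $d$, $r_z$ with $r_w$, and $D$ with $H^\top$. It has the same surplus and attainable levels, and its sublevel sets are the transposes of the original ones.

## III. Certificates and Deflation

This section shows how to remove one state and one input without reducing the surplus. Assigning eigenvectors in stages is classical in pole placement [10], [11]. We need a version that starts from an arbitrary gain and never leaves its sublevel set. Assumption 1 is in force throughout Sections III and IV.

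For a gain $K$, let $x^+$ and $z$ be the next state and the performance output generated by $(x,w)$. For $P\succ0$, define

$$\Phi_{K,P}(x,w)=\|x^+\|_P^2-\|x\|_P^2+|z|^2 .$$

We say that $P$ *certifies* $K$ if the following condition holds.

- In the $H_\infty$ case, $\Phi_{K,P}(x,w)<\gamma^2|w|^2$ for all $(x,w)\ne0$.
- In the $H_2$ case, $\Phi_{K,P}(x,0)<0$ for all $x\neq0$, and $\sum_j\Phi_{K,P}(0,e_j)<\gamma^2$.

By the bounded real lemma and the Lyapunov equation, $K\in\mathbb K_\gamma$ if and only if it has a certificate. The condition is open in $(K,P)$ and convex in each variable separately. It is preserved when $\Phi$ decreases pointwise.

Let $\mathcal N=\ker[C\ \ H]$ and fix $\lambda\in(-1,1)$. Call $v\in\mathbb R^n$ *predictable* if it is orthogonal to

$$\mathcal N_\lambda=\{(A-\lambda I)x+Ew:(x,w)\in\mathcal N\}.$$

Then there is a unique $g_v\in\mathbb R^d$, linear in $v$, with $v^\top[A-\lambda I\ \ E]=g_v^\top[C\ \ H]$. Equivalently,

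$$v^\top x_{t+1}=\lambda v^\top x_t+g_v^\top y_t+v^\top Bu_t. \tag{3}$$

A gain *isolates* $v$ if $v^\top BK=g_v^\top$, so that $v^\top x_{t+1}=\lambda v^\top x_t$ in closed loop.

**Lemma 1** (Deflation of a Gain). Let $P$ certify $K$. Suppose that $Du=0$, $b=Bu\ne0$, and $v=Pb$ is predictable. Then

$$K_s=K+s\,\frac{u\,(g_v^\top-v^\top BK)}{v^\top b}\in\mathbb K_\gamma\qquad(0\le s\le1), \tag{4}$$

and $K_1$ isolates $v$.

*Proof.* The last claim follows by multiplying (4) by $v^\top B$. Let $\Pi=bv^\top/(v^\top b)$, the $P$-orthogonal projector onto the span of $b$. Replacing $K$ by $K_s$ leaves $z$ unchanged as a function of $(x,w)$. By (3), it changes the next state to

$$x_s^+=(I-\Pi)x^++(1-s)\Pi x^++s\lambda\Pi x .$$

For $s<1$, define $P_s\succ0$ by

$$\|x\|_{P_s}^2=\|(I-\Pi)x\|_P^2+\frac{\|\Pi x\|_P^2}{1-s}=\|x\|_P^2+\frac{s}{1-s}\|\Pi x\|_P^2 .$$

Convexity of the squared norm gives

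$$\|x_s^+\|_{P_s}^2\le\|x^+\|_P^2+\frac{s\lambda^2}{1-s}\|\Pi x\|_P^2 .$$

Hence $\Phi_{K_s,P_s}\le\Phi_{K,P}$, and $P_s$ certifies $K_s$.

For $s=1$ and $x\in v^\perp$, we have $x_1^+=(I-\Pi)x^+\in v^\perp$ for every $w$. Thus $P$ certifies the closed loop restricted to $v^\perp$. The full closed loop has the same transfer matrix and the single additional eigenvalue $\lambda$. ∎

Now let $v$ be predictable with $v^\top B\ne0$. Choose a gain $K_v$ that isolates $v$, and a matrix $S$ whose columns are a basis of $\ker(v^\top B)$. Substitute $u=-K_vy+Su'$ into (1) and restrict the state to $v^\perp$. We call the result the *deflated plant*. It has $n-1$ states, $m-1$ inputs and $d$ outputs, with

$$D'=DS,\qquad H'=H. \tag{5}$$

If $\mathbb K'_\gamma$ denotes its sublevel set, then

$$\{K\in\mathbb K_\gamma:K\text{ isolates }v\}=K_v+S\,\mathbb K'_\gamma . \tag{6}$$

Indeed, the two closed loops again differ only by the eigenvalue $\lambda$.

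**Lemma 2** (Deflation of a Plant). Suppose that $p\ge1$. There is an irreducible algebraic cone $\mathcal Z\subset\mathbb C^n$, independent of $\lambda$ and of dimension at most $n-p+1$, with the following property. Let $v\notin\mathcal Z$ be predictable, with $v^\top x\ne0$ for some $(x,w)\in\mathcal N$. Then $v^\top B\ne0$, and the deflated plant satisfies Assumption 1 and has surplus at least $\kappa$. Every attainable level remains attainable for it.

*Proof.* We first construct an input that changes $v^\top x$ at one instant and is invisible in $z$. The pencil

$$\begin{bmatrix}I-\sigma A&-B\\ \sigma F&D\end{bmatrix}$$

has normal rank $n+r_z$. By the Smith form, its kernel has a real polynomial basis $\begin{bmatrix}\Xi(\sigma)\\ \Upsilon(\sigma)\end{bmatrix}$ with $p$ columns that are independent at every $\sigma\in\mathbb C$. By Assumption 1, a kernel vector whose upper part vanishes is zero. So $\Xi(\sigma)$ also has rank $p$ everywhere.

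There is therefore a unimodular $U(\sigma)$ with $U\Xi=\begin{bmatrix}I\\0\end{bmatrix}$. The set

$$\{v\in\mathbb C^n: v^\top\Xi(\sigma)=0\text{ for some }\sigma\in\mathbb C\}$$

is the image of the polynomial map $(\sigma,a)\mapsto U(\sigma)^\top(0,a)$ on $\mathbb C\times\mathbb C^{n-p}$. Let $\mathcal Z$ be its Zariski closure. It is an irreducible cone of dimension at most $n-p+1$.

Let $v\notin\mathcal Z$ be real. Since $\Xi(0)=B\Upsilon(0)$, we have $v^\top B\neq0$. The entries of $v^\top\Xi$ are coprime, so $v^\top\Xi c=1$ for some real polynomial vector $c$. Let $\tilde x_t$ and $\tilde u_t$ be the coefficients of $\sigma^t$ in $\sigma\Xi c$ and $\Upsilon c$. These finite sequences satisfy

$$\tilde x_0=0,\quad \tilde x_{t+1}=A\tilde x_t+B\tilde u_t,\quad F\tilde x_t+D\tilde u_t=0,\quad v^\top\tilde x_t=\delta_{t,1}. \tag{7}$$

Take a controller that attains $\gamma$, and denote its input and output by $y^\circ$ and $u^\circ$. Embed it in the larger controller

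$$y^\circ=y-C(\tilde x*\eta),\qquad u=u^\circ+\tilde u*\eta,$$

$$\zeta_{t+1}=\lambda\zeta_t+g_v^\top y_t^\circ+v^\top Bu_t^\circ,\qquad \eta_t=-\zeta_{t+1},$$

where $*$ denotes convolution. There is no algebraic loop because $\tilde x_0=0$.

By (7), the signals $x-\tilde x*\eta$, $u^\circ$, $y^\circ$, $w$ and $z$ obey (1). The new closed loop is thus a cascade of the old one, a filter with pole $\lambda$, and a finite delay line. It is stable and has the same transfer matrix from $w$ to $z$.

From zero initial controller state, (3) and (7) give, for every signal $y$,

$$g_v^\top y_t+v^\top Bu_t=(\zeta_{t+1}-\lambda\zeta_t)+(\eta_t-\lambda\eta_{t-1})=0 .$$

The new controller therefore has the form $u=-(K_v+S\mathbf K')y$ for a proper transfer matrix $\mathbf K'$. Passing to a minimal realization only removes closed-loop eigenvalues. Restricting to $v^\perp$ then shows that $\mathbf K'$ attains $\gamma$ for the deflated plant.

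It remains to check the ranks. The input columns stay independent because $S$ is injective. The output rows stay independent because $\mathcal N$ is not contained in the hyperplane $v^\top x=0$. Static feedback preserves $r_z$ and $r_w$, and restricting the input cannot increase them. Since $n$ and $m$ both decrease by one, the surplus does not decrease. ∎

## IV. Sublevel Set Properties

We now show that deflation transfers connectivity, and then treat the plants to which it does not apply. The two topological tools that we use are Lemmas 5 and 6 in Appendix A. Define

$$\mathcal U=\operatorname{span}\{x,\ Ax+Ew:\ Cx+Hw=0\},$$

$$\mathcal U^*=\operatorname{span}\{\xi,\ A^\top\xi+F^\top\eta:\ B^\top\xi+D^\top\eta=0\}.$$

Thus $\mathcal U^*$ is the space $\mathcal U$ of the transposed plant.

**Lemma 3** (Reduction). Suppose that $\kappa\ge1$ and $\dim\mathcal U>k$. If $\mathbb K'_\gamma$ is $(\kappa-2)$-connected for every deflated plant covered by Lemma 2, then so is $\mathbb K_\gamma$.

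*Proof.* **Step 1: A highly connected set of admissible vectors.** We first choose $\lambda$. If there are $v_0\in\mathcal Z$ and $(x_0,w_0)\in\mathcal N$ with $v_0^\top x_0\ne0$, choose $\lambda\in(-1,1)$ such that

$$v_0^\top\big((A-\lambda I)x_0+Ew_0\big)\ne0 . \tag{8}$$

This excludes at most one value. Otherwise take $\lambda=0$. In both cases,

$$\dim\mathcal N_\lambda=\operatorname{rank}\begin{bmatrix}A-\lambda I&E\\ C&H\end{bmatrix}-d\le k .$$

Since $\dim\mathcal U>k$, there is $(\bar x,\bar w)\in\mathcal N$ with $\bar x\notin\mathcal N_\lambda$. The affine space

$$\mathcal V=\{v\in\mathbb R^n: v\perp\mathcal N_\lambda,\ v^\top\bar x=1\}$$

is nonempty and has dimension at least $n-k-1$.

In the second case above, $\mathcal V\cap\mathcal Z$ is empty. In the first case, (8) and irreducibility show that the vectors of $\mathcal Z$ annihilating $\mathcal N_\lambda$ form a cone of dimension at most $n-p$. Its section by $v^\top\bar x=1$ has complex dimension at most $n-p-1$, which also bounds the real dimension of its real points.

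Hence $\mathcal V\cap\mathcal Z$ has codimension at least $p-k=\kappa$ in $\mathcal V$. By Lemma 5, the set $\mathcal V^\circ=\mathcal V\setminus\mathcal Z$ is $(\kappa-2)$-connected. Lemma 2 applies to each of its points. In particular, $\mathbb K_\gamma\ne\emptyset$ by (6).

**Step 2: Deflating a sphere of gains.** Let $K:\mathbb S^i\to\mathbb K_\gamma$ be continuous, with $0\le i\le\kappa-2$. By Lemma 6, there is a continuous choice of certificates $P(\theta)$. By compactness, there is $\epsilon>0$ such that every symmetric matrix within $3\epsilon$ of $P(\theta)$ certifies $K(\theta)$.

For $b\ne0$ and any vector $e$, the symmetric matrix

$$\frac{eb^\top+be^\top}{|b|^2}-\frac{(e^\top b)\,bb^\top}{|b|^4}$$

maps $b$ to $e$ and has norm at most $3|e|/|b|$. Therefore

$$|v-P(\theta)b|\le\epsilon|b|\quad\Longrightarrow\quad v=P'b\text{ for some certificate }P'\text{ of }K(\theta). \tag{9}$$

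Let $B_0$ be an orthonormal basis matrix of $B\ker D$. By Assumption 1, it has $m-\operatorname{rank}D\ge p$ columns. Let $Y$ consist of the column $\bar x$ followed by a basis of $\mathcal N_\lambda$. It has at most $k+1$ columns, and they are independent.

Among matrices $\Gamma$ of the size of $B_0$, those for which $Y^\top\Gamma$ lacks full row rank have codimension at least $p-k=\kappa>i$. Lemma 5 gives a continuous $\Gamma(\theta)$ that avoids them and lies within $\epsilon/2$ of $P(\theta)B_0$. Using the pseudoinverse, put

$$a(\theta)=\big(Y^\top\Gamma(\theta)\big)^\dagger e_1,\qquad b(\theta)=B_0a(\theta)\ne0 .$$

Then $\Gamma a\in\mathcal V$ and $|\Gamma a-Pb|\le\epsilon|b|/2$. Apply Lemma 5 again, within $\mathcal V$, to approximate $\Gamma a$ by a continuous map $v:\mathbb S^i\to\mathcal V^\circ$ with $|v-Pb|\le\epsilon|b|$.

Let $u(\theta)\in\ker D$ be the unique solution of $Bu=b(\theta)$. By (9), Lemma 1 applies at every $\theta$, and (4) is continuous in $(s,\theta)$. Thus $K$ is homotopic within $\mathbb K_\gamma$ to a map $K_1$ such that $K_1(\theta)$ isolates $v(\theta)$.

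**Step 3: Filling the sphere.** By Step 1, extend $v$ to a map $\mathbb D^{i+1}\to\mathcal V^\circ$. The orthogonal projection onto the affine space of gains isolating $v$ is

$$\mathcal R_v(L)=L+\frac{B^\top v\,(g_v^\top-v^\top BL)}{|B^\top v|^2}.$$

The set $\{(\theta,L):\mathcal R_{v(\theta)}(L)\in\mathbb K_\gamma\}$ is open in $\mathbb D^{i+1}\times\mathbb R^{m\times d}$ and contains the graph of $K_1$. By (6), each slice is homeomorphic to $\mathbb K'_\gamma\times\mathbb R^d$, and so is $(\kappa-2)$-connected.

Lemma 6 extends $K_1$ to a map $L(\theta)$ with graph in this set. Then $\theta\mapsto\mathcal R_{v(\theta)}(L(\theta))$ extends $K_1$ to the ball within $\mathbb K_\gamma$. ∎

When neither a plant nor its transpose can be reduced, the problem is essentially convex. The next proof adapts the elimination and matrix completion argument of Gahinet and Apkarian [13].

**Lemma 4** (Terminal Plants). Suppose that $\kappa\ge1$, $\gamma$ is attainable, and $\dim\mathcal U+\dim\mathcal U^*\le n-\kappa$. In the $H_2$ case, suppose also that $H=0$. Then $\mathbb K_\gamma$ is $(\kappa-2)$-connected.

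*Proof.* Let $\mathcal P$ be the open set of matrices that certify some gain. It suffices to show that $\mathcal P$ is $(\kappa-2)$-connected. Indeed, given a sphere of gains, we choose certificates continuously, extend them over the ball in $\mathcal P$, and then extend the gains. Both choices are possible by Lemma 6, since the slices are convex.

We use the following elimination lemma [13], [14]. For a map $M$ between inner product spaces, some $K$ satisfies $\|M-\mathbf BK\mathbf C\|<1$ if and only if $M$ is a strict contraction on $\ker\mathbf C$ and $M^\top$ is one on $\ker\mathbf B^\top$ in the dual norms.

In the $H_\infty$ case, it says that $P\in\mathcal P$ exactly when

$$\|Ax+Ew\|_P^2+|Fx+Gw|^2<\|x\|_P^2+\gamma^2|w|^2,$$

$$\|A^\top\xi+F^\top\eta\|_{P^{-1}}^2+\gamma^{-2}|E^\top\xi+G^\top\eta|^2<\|\xi\|_{P^{-1}}^2+|\eta|^2,$$

for all nonzero $(x,w)\in\mathcal N$ and $(\xi,\eta)\in\ker[B^\top\ D^\top]$.

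In the $H_2$ case with $H=0$, the conditions are the same with $w$ and the $\gamma^{-2}$ term deleted, together with $\operatorname{Tr}(E^\top PE+G^\top G)<\gamma^2$. In this case $\operatorname{im}E\subset\mathcal U$.

In both cases, let $X$ be the restriction of the form $P$ to $\mathcal U$, and $W$ the restriction of $P^{-1}$ to $\mathcal U^*$. Then $P\in\mathcal P$ if and only if $(X,W)$ lies in a fixed open convex set $\mathcal D$ of positive definite pairs.

Choose state coordinates $(x_1,x_2,x_3,x_4)$, of sizes $n_1,\dots,n_4$, in which $\mathcal U$ consists of blocks 1 and 2 and the annihilator of $\mathcal U^*$ consists of blocks 1 and 3. Then $X$ is the principal submatrix of $P$ on blocks 1 and 2, and $W$ is that of $P^{-1}$ on blocks 2 and 4. Moreover,

$$n_3-n_2=n-\dim\mathcal U^*-\dim\mathcal U\ge\kappa .$$

Completing squares writes every $P\succ0$ uniquely as

$$\begin{aligned}x^\top Px={}&\|x_1-L_1x_2-L_2(x_3,x_4)\|^2_{S_1^{-1}}+\|x_2-L_3x_4-ZS_3^{-1/2}(x_3-L_4x_4)\|^2_{S_2^{-1}}\\&+\|x_3-L_4x_4\|^2_{S_3^{-1}}+\|x_4\|^2_{S_4^{-1}},\end{aligned}$$

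with $S_j\succ0$ and arbitrary $L_j$ and $Z\in\mathbb R^{n_2\times n_3}$. The matrix $X$ corresponds bijectively to $(S_1,L_1,S_2)$. Reading $P^{-1}$ as a covariance shows that $W$ corresponds bijectively to $(S_4,L_3,S_2+ZZ^\top)$. Thus $P$ is described by $(X,W,Z,L_2,L_4,S_3)$ subject only to

$$ZZ^\top=\Delta(X,W):=W_{22}-W_{24}W_{44}^{-1}W_{42}-(X^{-1})_{22}. \tag{10}$$

The function $\Delta$ is matrix concave, so $\mathcal D^\circ=\{(X,W)\in\mathcal D:\Delta\succ0\}$ is convex.

It is also nonempty. A dynamic controller attaining $\gamma$ is a static gain for the plant augmented by measured and freely assigned states. This augmentation enlarges block 3 and leaves $\mathcal D$ unchanged. Its certificate gives a point of $\mathcal D$ with $\Delta\succeq0$, and adding a small multiple of $I$ to $W$ gives $\Delta\succ0$.

Let $\mathcal P^\circ\subset\mathcal P$ be the part where $Z$ has full row rank. Writing $Z=\Delta^{1/2}O$ identifies $\mathcal P^\circ$ with the product of $\mathcal D^\circ$, a convex set, and $\{O\in\mathbb R^{n_2\times n_3}:OO^\top=I\}$. The last factor is a deformation retract of the set of full-rank matrices.

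Rank-deficient matrices of this size have codimension at least $\kappa+1$. By Lemma 5, $\mathcal P^\circ$ is $(\kappa-2)$-connected, and every sphere of dimension at most $\kappa-2$ in $\mathcal P$ can be moved into $\mathcal P^\circ$. ∎

## V. Connectivity and Convergence

### A. Sublevel Sets

**Theorem 1.** Let Assumption 1 hold and let $\kappa=m+d-n-r_z-r_w\ge1$. Use the $H_\infty$ norm, or the $H_2$ norm with $H=0$. Then $\mathbb K_\gamma$ is $(\kappa-2)$-connected for every attainable $\gamma$. In particular:

1. static gains and stabilizing linear controllers of arbitrary finite order have the same infimal cost;
2. if $\kappa\ge2$, every nonempty strict sublevel set is path-connected.

*Proof.* We use strong induction on $n$. If $\dim\mathcal U>n+r_w-d$, apply Lemma 3. The deflated plants satisfy the induction hypothesis by Lemma 2 and (5).

If $\dim\mathcal U^*>n+r_z-m$, apply Lemma 3 to the transposed plant. This is allowed because Lemmas 1–3 do not require $H=0$. By Lemma 2 and (5), the transposes of its deflated plants satisfy the induction hypothesis.

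In the remaining case,

$$\dim\mathcal U+\dim\mathcal U^*\le(n+r_w-d)+(n+r_z-m)=n-\kappa,$$

and Lemma 4 applies. ∎

### B. The Feasible Set

From now on, $B$ has independent columns and $C$ has independent rows.

**Theorem 2.** If $(A,B)$ is stabilizable, $(C,A)$ is detectable and $m+d>n$, then $\mathbb K$ is $(m+d-n-2)$-connected. For each positive value of $m+d-n$, this degree cannot be increased.

Moreover, for given $1\le m,d\le n$, the set $\mathbb K$ is empty or path-connected for every plant of size $(n,m,d)$ if and only if

$$m+d\ge n+2,\qquad\text{or}\qquad\max\{m,d\}=n,\qquad\text{or}\qquad n\le2. \tag{11}$$

The first statement is Theorem 1 with $w$ and $z$ absent. The others are proved in Appendix B from the examples of Section VI.

**Corollary 1.** For stabilizable and detectable plants, the following statements hold.

1. The state-space realizations of proper stabilizing controllers of order $q\ge0$ form a path-connected set whenever $q\ge n-m-d+2$.
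2. Suppose that the plant depends continuously on a parameter in a compact polyhedron of dimension at most $m+d-n-1$. Then there is a continuous gain schedule that stabilizes the plant at each fixed parameter value. Any such schedule on a subpolyhedron can be extended.

*Proof.* A controller of order $q$ is a static gain for a plant of size $(n+q,m+q,d+q)$, which gives the first claim. The second follows from Theorem 2 and Lemma 6. ∎

### C. Impact of the Initial Distribution and Weights

For the LQ cost, $r_w\le\operatorname{rank}X_0$ and $r_z\le\operatorname{rank}Q+\operatorname{rank}R$. Theorem 1 therefore gives the following result.

**Corollary 2.** Let the plant be stabilizable and detectable, and put

$$\kappa_0=m+d-n-\operatorname{rank}X_0-\operatorname{rank}Q-\operatorname{rank}R .$$

If $\kappa_0\ge1$, then $\inf_{\mathbb K}J$ equals the infimum over all stabilizing linear time-invariant controllers of finite order with zero initial state. If $\kappa_0\ge2$, then for every $\epsilon>0$, any $K,K'\in\mathbb K$ are joined by a path in $\mathbb K$ on which

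$$J<\max\{J(K),J(K')\}+\epsilon .$$

**Remark 1.** The condition $\kappa_0\ge1$ forces $Q$, $R$ and $X_0$ to be singular, and some restriction on them is necessary. Take Example I below with $j=1$ and add a third input acting on $x_2$, so that $m+d=n+2$. Put $Q=X_0=I$ and $R=\operatorname{diag}(1,1,r)$.

The sets $\{J\le\alpha\}$ are compact [1, Lemma 4]. As $r\to\infty$, they decrease to the sublevel set of the two-input plant, which is disconnected for large $\alpha$. A nested intersection of compact connected sets is connected, so $\{J\le\alpha\}$ is disconnected for some finite $r$.

### D. Policy Gradient with Noise

Now let $Q,R,X_0\succ0$, as in [1]. Let $P_K$ be the value matrix of $K$, and $\Sigma_K=\mathbb E\sum_tx_tx_t^\top$. The vanilla, natural and Gauss–Newton methods move along $-\mathcal G_K\nabla J(K)$, where $\mathcal G_KZ$ is respectively

$$Z,\qquad Z(C\Sigma_KC^\top)^{-1},\qquad (R+B^\top P_KB)^{-1}Z(C\Sigma_KC^\top)^{-1}.$$

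For a noise level $\tau>0$ and a standard Brownian motion $\mathcal W_t$ in $\mathbb R^{m\times d}$, their Langevin versions are

$$dK_t=\big(-\mathcal G_{K_t}\nabla J(K_t)+\tau\operatorname{div}\mathcal G_{K_t}\big)\,dt+\sqrt{2\tau\mathcal G_{K_t}}\;d\mathcal W_t. \tag{12}$$

**Theorem 3.** Let $Q,R,X_0\succ0$ and $K_0\in\mathbb K$. Almost surely, the solution of (12) stays in $\mathbb K$ for all time. Its law converges in total variation to the probability density proportional to $e^{-J/\tau}$ on the component containing $K_0$. If (11) holds, then

$$\lim_{\tau\to0}\ \lim_{t\to\infty}\ \mathbb P\Big(J(K_t)\le\min_{\mathbb K}J+\epsilon\Big)=1\qquad\text{for every }\epsilon>0. \tag{13}$$

If (11) fails, then (13) fails for some plant of that size, some positive definite weights and some $K_0$.

The proof is given in Appendix C.

## VI. Examples

The following examples show that the bounds of Theorem 2 are sharp.

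### A. Example I: A Sphere of Stabilizing Gains

For $j\ge1$, consider the controllable and observable plant

$$x_1^+=x_2+u_1,\qquad x_2^+=2x_1,\qquad \xi^+=u_2\in\mathbb R^j,\qquad y=(x_1,\xi).$$

Here $n=j+2$ and $m=d=j+1$, so $m+d-n=j$. The closed-loop matrices are

$$\begin{bmatrix}a&1&c^\top\\2&0&0\\ b&0&A_c\end{bmatrix},$$

with $a,b,c,A_c$ arbitrary.

If $b=0$, the matrix is block triangular with a diagonal block of determinant $-2$, so it is not Schur. Hence $K\mapsto b/|b|$ is a continuous map from $\mathbb K$ to $\mathbb S^{j-1}$.

For a unit vector $\theta$, the choice $a=0$, $A_c=0$, $b=\theta$, $c=-2\theta$ gives a nilpotent matrix. Thus $\mathbb S^{j-1}$ is a retract of $\mathbb K$, and $\mathbb K$ is not $(j-1)$-connected. For $j=1$, this is the sign obstruction in the controller state found in [7].

### B. Example II: Many Components under Kimura's Condition

At $m+d=n+1$, the number of components is unbounded. Let $\nu\ge3$ be odd, let $u_t\in\mathbb R^2$, and take the state to be $(u_{t-1},\dots,u_{t-\nu})$. Let $h$ be the state with $u_{t-i}=e_1$ for odd $i$ and $u_{t-i}=0$ for even $i$. Choose $C$ with kernel spanned by $h$.

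Then $n=2\nu$, $m=2$ and $d=n-1$. The plant is controllable. It is observable because $A$ is nilpotent and $Ah\ne0$.

The feedback $u_t=-\sum_iF_iu_{t-i}$ is stabilizing exactly when $M(\sigma)=I+\sum_iF_i\sigma^i$ is invertible for $|\sigma|\le1$. It is an output feedback exactly when it vanishes on $h$, that is, when $M(1)e_1=M(-1)e_1$. Each $K\in\mathbb K$ therefore defines a loop

$$[-1,1]\ni\sigma\longmapsto M(\sigma)e_1\in\mathbb R^2\setminus\{0\},$$

whose winding number is constant on components.

For an integer $j$ with $|j|<\nu/2$, define real polynomials $f,g$ by

$$f(\sigma)+\mathrm i\,g(\sigma)=\big(1+\mathrm i\,\sigma\tan(\pi j/\nu)\big)^\nu .$$

They are coprime, and $(f,g)$ is a loop of winding number $j$. Choose polynomials $a,b$ of degree at most $\nu$ with $fb-ga=1$. Subtracting $a(0)(f,g)$ from $(a,b)$ makes $a(0)=0$ and $b(0)=1$.

The matrix $M=\begin{bmatrix}f&a\\ g&b\end{bmatrix}$ then has $M(0)=I$ and $\det M=1$, so it defines a stabilizing output feedback. Hence $\mathbb K$ has at least $\nu=n/2$ components.

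### C. Example III: A Single Input

The controllable canonical form gives a plant of size $(3,1,2)$ with closed-loop characteristic polynomial

$$\lambda^3+k_1\lambda^2+\lambda+k_2 .$$

By the Jury test, $(k_1,k_2)=\pm(1,\tfrac12)$ are stabilizing. No gain with $k_2=0$ is stabilizing, because two roots then have product one. So $\mathbb K$ is disconnected. Imposing $k_1=2k_2$ gives a disconnected example of size $(3,1,1)$.

## VII. Conclusion

For stabilizable and detectable plants with independent inputs and outputs, the number $m+d-n$ controls the topology of the SOF feasible set. A surplus of one guarantees a stabilizing gain, a surplus of two joins any two such gains, and each further unit makes one more homotopy group vanish. Each of these bounds is sharp. After the normal ranks of the disturbance and performance channels are subtracted, the same count applies to LQ and $H_\infty$ sublevel sets.

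Two questions remain open. One is to bound the cost barriers for positive definite weights, as a step toward a rate in Theorem 3. The other is to determine when generic plants have connected feasible sets below the threshold (11).

## Appendix

### A. Intermediate Lemmas

Both lemmas are standard. The second is a version of Michael's selection theorem [15] for open graphs.

**Lemma 5** (General Position). Let $Z\subset\mathbb R^N$ be closed and semialgebraic, of codimension at least $c\ge1$. Every continuous map into $\mathbb R^N$ from a sphere or ball of dimension less than $c$ can be uniformly approximated by maps that avoid $Z$. The set $\mathbb R^N\setminus Z$ is $(c-2)$-connected.

*Proof.* Approximate the map by a polynomial map $f$. The difference set $Z-\operatorname{im}f$ is semialgebraic of dimension less than $N$, so arbitrarily small translates of $f$ avoid $Z$.

For the second claim, extend a sphere of dimension at most $c-2$ to a ball in $\mathbb R^N$, and approximate the extension by one that avoids $Z$. If the approximation is close enough, straight segments join its boundary to the original sphere without meeting $Z$. ∎

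**Lemma 6** (Extension). Let $\Theta$ be a compact polyhedron of dimension at most $c+1$, and $\Theta_0$ a possibly empty subpolyhedron. Let $\Omega\subset\Theta\times\mathbb R^N$ be open, with every slice $\Omega_\theta$ $c$-connected. Then every continuous map on $\Theta_0$ with graph in $\Omega$ extends to a continuous map on $\Theta$ with graph in $\Omega$.

*Proof.* Let $\Gamma\subset\Omega$ be compact. For each $\theta$, choose a compact polyhedron $L_\theta\subset\Omega_\theta$ whose interior contains $\Gamma_\theta$. Its $c$-skeleton contracts within some nonempty compact set $L'_\theta$ with $L_\theta\subset L'_\theta\subset\Omega_\theta$. By cellular approximation, every sphere of dimension at most $c$ in $L_\theta$ extends to a ball in $L'_\theta$.

Choose a closed neighborhood $U_\theta$ of $\theta$ such that $U_\theta\times L'_\theta\subset\Omega$ and $\Gamma_{\theta'}\subset L_\theta$ for all $\theta'\in U_\theta$. Finitely many of their interiors cover $\Theta$. Let $\delta$ be a Lebesgue number of this cover, and let $\Gamma'\supset\Gamma$ be the union of the corresponding sets $U_\theta\times L'_\theta$. On any simplex of diameter below $\delta$, a boundary map with graph in $\Gamma$ extends with graph in the compact set $\Gamma'$.

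Start with the given graph $\Gamma_0$, and put $\Gamma_{j+1}=\Gamma_j'$ for $0\le j\le c+1$. Subdivide $\Theta$ more finely than all the resulting Lebesgue numbers. Then extend the map over the $j$-simplices outside $\Theta_0$, with graph in $\Gamma_{j+1}$, for $j=0,\dots,c+1$ in turn. ∎

### B. Proof of Theorem 2

Example I shows that the degree of connectivity cannot be increased.

Suppose that (11) holds and $\mathbb K\ne\emptyset$, so that the plant is stabilizable and detectable. The case $m+d\ge n+2$ follows from Theorem 1. The other cases are known [3], [5], and we recall the arguments.

If $d=n$, then $\mathbb K$ is the image under $(\Sigma,Y)\mapsto Y\Sigma^{-1}C^{-1}$ of the convex set defined by

$$\begin{bmatrix}\Sigma&A\Sigma-BY\\(A\Sigma-BY)^\top&\Sigma\end{bmatrix}\succ0 .$$

The case $m=n$ follows by transposition. The only remaining size is $(2,1,1)$. There the characteristic polynomial is affine in $K$, and the monic Schur quadratics form a triangle.

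Conversely, suppose that $n\ge3$, $m,d<n$ and $m+d\le n+1$. To any plant we may append a decoupled state with eigenvalue zero, carrying its own input, its own output, or neither. These operations increase $(n,m,d)$ by $(1,1,0)$, $(1,0,1)$ and $(1,0,0)$. The closed loop is block triangular, so $\mathbb K$ is replaced by its product with a Euclidean space.

Every triple under consideration is reached in this way from one of

$$(3,2,2),\qquad(3,1,2),\qquad(3,2,1),\qquad(3,1,1).$$

Examples I and III and transposition give disconnected plants of these four sizes. ∎

### C. Proof of Theorem 3

We use the following facts from [1], whose proofs require only $Q,R,X_0\succ0$ and independent rows of $C$. The cost is smooth on $\mathbb K$ and has compact sublevel sets. For some constants $c_1,c_2>0$,

$$J(K)\ge c_1\|K\|^2,\qquad \|P_K\|+\|\Sigma_K\|\le c_2J(K).$$

The gradient is

$$\nabla J=2\big((R+B^\top P_KB)KC-B^\top P_KA\big)\Sigma_KC^\top,$$

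so $\|\nabla J\|$ is bounded by a polynomial in $J$. Also, $\mathcal G_K$ is smooth, symmetric, positive definite and uniformly bounded.

Let $\mathbb K^0$ be the component of $K_0$, equipped with the metric $(\tau\mathcal G)^{-1}$ and the measure $d\mu=e^{-J/\tau}dK$. The bounds above give

$$\int\big(1+\|\nabla J\|^2\big)\,d\mu<\infty. \tag{14}$$

The generator of (12) is the Laplacian of this weighted manifold. The process, killed when it leaves all compact subsets of $\mathbb K^0$, is therefore governed by the Dirichlet heat semigroup $\mathcal T_t$. This semigroup is self-adjoint on $L^2(\mu)$, maps $L^2(\mu)$ to smooth functions, and has a kernel with $p_t(K,\cdot)\in L^2(\mu)$ for every $K$ and $t>0$ [16, Ch. 7].

Choose a smooth function $\chi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. The functions $\chi(J-j)$ have compact support. By (14), they converge to $1$ in the energy norm as $j\to\infty$. Thus $1$ lies in the domain of the Dirichlet form and has zero energy. It follows that $\mathcal T_t1=1$, so the process is never killed.

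Functions of zero energy are constant on the connected set $\mathbb K^0$. By the spectral theorem,

$$p_{t+1}(K_0,\cdot)=\mathcal T_t\,p_1(K_0,\cdot)\longrightarrow1/\mu(\mathbb K^0)\quad\text{in }L^2(\mu).$$

Since $\mu$ is finite, this gives convergence in total variation.

If (11) holds, then $\mathbb K^0=\mathbb K$. Write $J^\star=\min_{\mathbb K}J$. For $\tau\le1$, the limiting probability of $\{J>J^\star+\epsilon\}$ is at most

$$\frac{e^{-(1/\tau-1)\epsilon}\int_{\mathbb K}e^{-(J-J^\star)}\,dK}{e^{-\epsilon/(2\tau)}\operatorname{vol}\{J<J^\star+\epsilon/2\}},$$

which tends to zero with $\tau$. This proves (13).

If (11) fails, take a plant with disconnected $\mathbb K$. Absorb a stabilizing gain into $A$, so that $0\in\mathbb K$, and put $R=I$, $X_0=I$ and $Q=\delta I$. Then $J(0)=O(\delta)$. Every other component lies at a positive distance from $0$, so on it $J(K)\ge\|KC\|_F^2$ is bounded below by a positive constant independent of $\delta$. For small $\delta$, (13) fails from every gain in such a component. ∎
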